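# Minimax Regret of KL-Regularized RL in States, Actions and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kullback–Leibler (KL) penalty toward a reference policy reduces the regret of reinforcement learning from $\sqrt K$ to a polylogarithm of the number $K$ of episodes. The optimal factor in front of the logarithms was known only for bandits. We determine it for Markov decision processes. With $S$ states, $A$ actions, horizon $H$, step-dependent transitions, total reward at most one and penalty weight $\lambda$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{\frac{HSA}{\lambda},\ \sqrt{HSAK},\ \frac K\lambda,\ K\Big\}\Big)$$
for every $\lambda>0$ and every $K$. When each step has a reward in $[0,1]$, the first term becomes $H^3SA/\lambda$. The upper bound is attained in polynomial time and has no burn-in cost. For large $K$, both bounds contain a single power of $\log K$. The main tool is a bound on the loss of a Gibbs policy in which the horizon does not appear. It also gives logarithmic regret for general model classes with no polynomial factor in $H$.

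## 1 Introduction

Many reinforcement learning (RL) systems maximize reward minus a KL penalty that ties the policy to a reference policy. The reference is uniform in maximum-entropy control (Haarnoja et al., 2018), and it is a previously trained model in language model fine-tuning (Ouyang et al., 2022). The penalty also changes the statistics of learning. The objective is curved around its maximizer, so a small estimation error costs only its square.

For ordinary RL in a finite Markov decision process (MDP), the minimax regret is known up to logarithms for every number of episodes (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). For the penalized objective we know of no matching regret bounds once an episode has more than one step. This paper provides them. We normalize the total reward of an episode to at most one, and $\widetilde O$, $\widetilde\Theta$ hide logarithmic factors.

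**Learning a final policy.** Tiapkin et al. (2023, 2024) showed that the loss of an optimistic Gibbs policy is quadratic in its estimation errors, a principle that we also use. They obtained an $\varepsilon$-optimal regularized policy from $\widetilde O(H^5S^2A/(\lambda\varepsilon))$ episodes, for per-step rewards in $[0,1]$. Later work on sample complexity includes Ji et al. (2026b), Hao et al. (2026) and Liu (2026). Guarantees of this kind concern the final policy and do not charge the learner for exploring.

**Logarithmic regret.** Zhao et al. (2025) proved that the cumulative loss can be logarithmic in $K$. Their bound for MDPs is $H^2/\lambda$ times the product of an eluder dimension and a log-covering number. Each of these is at least of order $SA$ for finite MDPs, so the resulting guarantee is no better than $H^2S^2A^2/\lambda$. For multi-armed bandits, Ji et al. (2026a) proved an upper bound $\widetilde O(A\log^2(K)/\lambda)$ and a lower bound of order $A\log(K)/\lambda$. They also identified a $\sqrt{AK}$ regime for weak penalties.

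**The minimax rate.** We show that a regularized MDP is as hard as a regularized bandit with $HSA$ arms. There are two obstacles. First, a step-by-step quadratic bound charges an error again at every earlier step, and it does not use the fact that the variances along an episode have a bounded sum. We replace it by an inequality for the whole episode. Second, terms of order $S^2A$, which are negligible next to $\sqrt K$, become the leading terms when regret is logarithmic. We remove them by applying the decoupling method of Zhang et al. (2024) to squared, normalized errors.

**Function approximation.** Without regularization, Wang et al. (2025) obtained nearly horizon-free $\sqrt K$ regret for model classes of small eluder dimension. Our inequality gives the logarithmic counterpart.

In summary, we prove the following.

- The loss of a nearly optimistic Gibbs policy is at most $70/\lambda$ times its expected sum of squared, variance-normalized Bellman errors (Theorem 1).
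- In finite MDPs, the minimax regret has the order stated in the abstract (Theorems 2 and 3). For large $K$, it equals $HSA\log(K)/\lambda$ up to one logarithmic factor that does not depend on $K$.
- For a model class $\mathcal P$ of eluder dimension $d$, regret $\widetilde O(d\log|\mathcal P|/\lambda)$ is achievable (Theorem 4).

## 2 Setting

**MDPs.** An episode starts at a fixed state $s_1$ and lasts $H$ steps. There are $A$ actions. After action $a$ in state $s$ at step $h$, a reward and a next state $(R,s')$ are drawn from an unknown law $p_h(s,a)$. Rewards are nonnegative. From any step and state, under any policy, their sum is at most one almost surely. We write $\mathcal T_hV(s,a)=\mathbb E[R+V(s')]$ and $\pi_hf(s)=\sum_a\pi_h(a|s)f(s,a)$. The letters $c,C$ denote positive universal constants.

**Regularized values.** A Markov reference policy $\pi^0$ and a weight $\lambda>0$ are given. A policy $\pi$, which may depend on the history of the episode, has value
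$$V^\pi_h(s)=\mathbb E_\pi\Big[\sum_{i=h}^H\Big(R_i-\lambda\,\mathrm{KL}\big(\pi_i\,\|\,\pi^0_i(s_i)\big)\Big)\ \Big|\ s_h=s\Big].$$
For functions $Q_1,\dots,Q_H$, the *soft values* and the *Gibbs policy* are defined by $V_{H+1}=0$ and
$$V_h(s)=\lambda\log\sum_a\pi_h^0(a|s)\,e^{Q_h(s,a)/\lambda},\qquad \pi_h(a|s)=\pi^0_h(a|s)\,e^{(Q_h(s,a)-V_h(s))/\lambda}.\tag{1}$$
The optimal values $V^\star$ and policy $\pi^\star$ are given by (1) with $Q_h^\star=\mathcal T_hV^\star_{h+1}$ (Geist et al., 2019). Both $Q^\star$ and $V^\star$ lie in $[0,1]$.

Substituting $\lambda\log(\pi^\star/\pi^0)=Q^\star-V^\star$ and telescoping gives
$$V_h^\star(s)-V_h^\pi(s)=\lambda\,\mathbb E_\pi\Big[\sum_{i=h}^H\mathrm{KL}\big(\pi_i\,\|\,\pi_i^\star(s_i)\big)\ \Big|\ s_h=s\Big].\tag{2}$$
By Pinsker's inequality, a policy whose trajectory law has divergence $\kappa$ from that of $\pi^0$ gains at most $\sqrt{\kappa/2}$ in reward, and it pays $\lambda\kappa$. Hence
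$$V^\star_h(s)-V_h^{\pi^0}(s)\le\min\{1,\,1/(8\lambda)\}.\tag{3}$$

**Regret.** In episode $k$, the learner chooses a policy $\pi^k$ using past data, runs it and observes the trajectory with its rewards. Its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big).$$

## 3 The loss of a Gibbs policy

This section contains the inequality behind both of our upper bounds. Fix functions $Q_h$ with values in $[0,1]$, and let $V$ and $\pi$ be given by (1). Let $v_h(s,a)$ be the variance of $R+V_{h+1}(s')$ under $p_h(s,a)$.

**Assumption 1 (optimism up to $\lambda$).** For all $h$, we have $Q_h\ge Q_h^\star-\lambda$ pointwise.

**Assumption 2 (Bernstein-type error).** There are bounded functions $u_h\ge0$ such that, pointwise,
$$\big|Q_h-\min\{1,\mathcal T_hV_{h+1}\}\big|\le\sqrt{v_hu_h}+u_h.$$

For an estimate built from $n$ samples, $u_h$ is typically of order $1/n$.

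Section 5 needs the option of abandoning $\pi$ during an episode. Let $\tau\in\{1,\dots,H\}$ be a stopping time for the sequence $(s_h,a_h)$. The policy $\pi^\tau$ follows $\pi$ through step $\tau$ and follows $\pi^0$ afterwards. For $\tau=H$ it equals $\pi$.

**Theorem 1.** *Under Assumptions 1 and 2, set*
$$U=\mathbb E_\pi\sum_{h\le\tau}u_h(s_h,a_h)+\mathbb P_\pi(\tau<H).$$
*Then*
$$V_1^\star(s_1)-V_1^{\pi^\tau}(s_1)\le\min\Big\{\frac{70\,U}{\lambda},\ \ 8\sqrt U+8U\Big\}.$$

The proof is in Appendix A. It first bounds the loss by a sum of Bellman errors with weights of order $|Q_h-Q_h^\star|/\lambda$. It then proves a law of total variance that carries these weights. This second step uses the convex function $x^2/w$, as in the Bellman-function proof of the Carleson embedding theorem (Nazarov and Treil, 1996).

**Remark 1.** Suppose the only Bellman error is a constant $\varepsilon$ at the last step, where the variance is of order one. Then $Q_h-Q_h^\star=\varepsilon$ at every step, so the step-by-step bound $\lambda^{-1}\sum_h\mathbb E(Q_h-Q_h^\star)^2$ equals $H\varepsilon^2/\lambda$. Theorem 1 gives $O(\varepsilon^2/\lambda)$.

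## 4 Finite MDPs

We now assume that there are $S$ states. Let $N=HSA$ be the number of triples $z=(h,s,a)$.

### 4.1 Upper bound

**Batches.** The successive observations $(R,s')$ at each triple are cut into disjoint batches. Batch $j\ge1$ has size $n_j=2^{j-1}$. At most $J=\lfloor\log_2(K+1)\rfloor$ batches are ever completed at a triple. As in Zhang et al. (2024), only the last completed batch is used.

**Bonuses.** For a vector $y$ with mean $\bar y$ and empirical variance $\hat\sigma^2(y)=\frac1n\sum_{i=1}^n(y_i-\bar y)^2$, let
$$F_\alpha(y)=\bar y+\max\{\alpha\hat\sigma(y),\,2\alpha^2\}.$$
This is the monotone bonus of Zhang et al. (2021). Given $\delta\in(0,1)$, set
$$L=\log\frac{12NJ}{\delta},\qquad n_\star=4L\Big(1+\frac H\lambda\Big)^2,\qquad \alpha_n=8\sqrt{L/n}\ \mathbf 1\{n\le n_\star\}.$$
The bonus vanishes for large batches, as it does in MOSS (Audibert and Bubeck, 2009). The slack in Assumption 1 allows this, and it saves a factor $\log K$ in the expected regret.

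> **Algorithm 1.** In each episode:
>
> 1. For $h=H,\dots,1$, compute $Q_h$ as follows, and then $V_h$ by (1).
>    - If $(h,s,a)$ has no completed batch, set $Q_h(s,a)=1$.
>    - Otherwise let $(R_i,s_i')_{i\le n}$ be its last completed batch, put $y_i=R_i+V_{h+1}(s_i')$, and set $Q_h(s,a)=\min\{1,F_{\alpha_n}(y)\}$.
> 2. Run the Gibbs policy of $Q$ and store the observations.

**Theorem 2.** *Let $\Lambda_\delta=\log(2NK/\delta)\cdot\log\big(2N\min\{K,1+1/\lambda\}\big)$. For every MDP, reference policy, $\lambda>0$ and $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le C\min\Big\{\frac{N\Lambda_\delta}{\lambda},\ \sqrt{NK\Lambda_\delta}+N\Lambda_\delta\Big\}.$$

The proof is in Appendix B. No coverage assumption on $\pi^0$ is needed.

### 4.2 Lower bound and minimax rate

Let $\mathfrak R$ be the infimum over learners of the worst-case expected regret over MDPs and reference policies, for given $S,A,H,\lambda,K$.

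**Theorem 3.** *For $S,H\ge4$, $A\ge2$, $\lambda>0$ and $K\ge1$,*
$$\mathfrak R\ge c\,\frac N\lambda\log\Big(1+\frac{K\min\{1,\lambda\}^2}{N}\Big)\qquad\text{and}\qquad \mathfrak R\ge c\min\{K,\sqrt{NK}\}-\lambda K\log A.$$
*Both bounds hold already for a uniform reference policy and known deterministic rewards in $[0,1/H]$.*

**Corollary 1.** *Under the conditions of Theorem 3, let $\Lambda=\log(2NK)\log(2N\min\{K,1+1/\lambda\})$. Then*
$$\frac{c}{\log A}\min\Big\{\frac N\lambda,\sqrt{NK},\frac K\lambda,K\Big\}\ \le\ \mathfrak R\ \le\ C\min\Big\{\frac{N\Lambda}\lambda,\sqrt{NK\Lambda},\frac K\lambda,K\Big\}.$$
*If moreover $K\ge N^2(1+1/\lambda)^4$, then*
$$c\,\frac N\lambda\log K\ \le\ \mathfrak R\ \le\ C\,\frac N\lambda\log K\cdot\log\big(2N(1+1/\lambda)\big).$$

Both statements are proved in Appendix C.

**Remark 2 (per-step rewards).** If each reward lies in $[0,1]$, divide the rewards and $\lambda$ by $H$. The instances of Theorem 3 belong to the rescaled class. The minimax regret in that normalization is therefore
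$$\widetilde\Theta\big(\min\{H^3SA/\lambda,\ \sqrt{H^3SAK},\ H^2K/\lambda,\ HK\}\big).$$

**Remark 3 (bandits).** The upper bounds also apply when $H=S=1$. There they replace the second factor $\log K$ in the bound of Ji et al. (2026a) by $\log(2A(1+1/\lambda))$.

## 5 General model classes

In this section the state space is an arbitrary measurable space. The learner knows a finite class $\mathcal P$ of models that contains the true model $p$. Every model has rewards in $[0,1]$, and its laws have densities with respect to a common measure. We write $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance.

We use the $\ell_1$ version (Liu et al., 2022; Wang et al., 2025) of the eluder dimension of Russo and Van Roy (2013).

**Definition 1.** A sequence of triples $z_t$ and models $q_t,q_t'\in\mathcal P$ is *independent* if there is $\varepsilon\ge1/(KH)$ such that, for every $t$,
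$$\sum_{i<t}\mathsf h^2\big(q_t(z_i),q_t'(z_i)\big)\le\varepsilon<\mathsf h^2\big(q_t(z_t),q_t'(z_t)\big).$$
We let $d\ge1$ be an upper bound on the length of independent sequences.

For example, if there are $S$ states and the models do not depend on the step, one can take $d=SA$ for every horizon.

> **Algorithm 2.** Set $\beta=\log(3|\mathcal P|/\delta)$. In episode $k$:
>
> 1. Let $\mathcal P_k$ contain the models whose log-likelihood on past episodes is within $\beta$ of the maximum. Put $w_k(z)=\max_{q,q'\in\mathcal P_k}\mathsf h^2(q(z),q'(z))$.
> 2. For $h=H,\dots,1$, set $Q_h(s,a)=\min\{1,\max_{q\in\mathcal P_k}\mathbb E_{q_h(s,a)}[R+V_{h+1}(s')]\}$ and compute $V_h$ by (1).
> 3. Run the Gibbs policy through the first step $\tau$ at which $\sum_{h\le\tau}w_k(h,s_h,a_h)\ge1$, and then follow $\pi^0$. If there is no such step, $\tau=H$.

The switch to $\pi^0$ stops the learner from paying for the same uncertainty many times in one episode.

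**Theorem 4.** *Let $\Gamma=d\log(3|\mathcal P|/\delta)\log(2KH)$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}(K)\le C\min\{\Gamma/\lambda,\ \sqrt{\Gamma K}\}.$$

The proof is in Appendix D. We do not claim that the product $d\log|\mathcal P|$ is optimal, or that Algorithm 2 is efficient for large classes.

## 6 Conclusion

We determined the minimax regret of KL-regularized RL in finite MDPs with step-dependent transitions, up to logarithms, for all penalty weights and numbers of episodes. The horizon enters only through the number $HSA$ of unknown transition laws. For large $K$, our bounds still differ by a factor $\log(2HSA(1+1/\lambda))$. It also remains open whether $\widetilde O(SA/\lambda)$ is attainable for all $K$ when transitions do not depend on the step.

## Appendix A. Proof of Theorem 1

Put
$$G_h=Q_h-Q_h^\star,\qquad D_h=V_h-V_h^\star,\qquad \varepsilon_h=\sqrt{v_hu_h}+u_h,$$
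with $Q_{H+1}=G_{H+1}=D_{H+1}=0$. The map $Q_h\mapsto V_h$ in (1) is monotone and commutes with adding a constant. By Assumption 1, both $G_h$ and $D_h$ therefore take values in $I=[-\min\{1,\lambda\},1]$.

Expectations below are under $\pi$, run for the whole episode. The trajectory up to $s_{\tau+1}$ has the same law under $\pi^\tau$. Inside expectations, a function with index $h$ is evaluated at $s_h$ or $(s_h,a_h)$. We write $\mathbb E_h$ for conditioning on $(s_1,a_1,\dots,s_h,a_h)$. Note that the event $\{\tau\ge h\}$ is determined before step $h$. Finally, let
$$U_0=\mathbb E\sum_{h\le\tau}u_h,\qquad \gamma=\mathbb P(\tau<H),\qquad \mathrm{Gap}=V_1^\star(s_1)-V_1^{\pi^\tau}(s_1).$$

**Step 1. Two convex functions.** Define
$$\phi(x)=x+\lambda(e^{-x/\lambda}-1),\qquad \psi(x)=\max\{x,\ \lambda(e^{-x/\lambda}-1)\}.$$
Both are convex and nonnegative, and both vanish at $0$. On $I$, the function $\psi$ is $3$-Lipschitz, and
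$$\psi\le2,\qquad |\phi'|\le\min\{2,\psi/\lambda\},\qquad \phi(x)\le x\phi'(x)\le2\min\{1,1/\lambda\}.\tag{4}$$

Equation (1) gives $\pi_he^{-G_h/\lambda}=e^{-D_h/\lambda}$ and $\pi_hG_h-D_h=\lambda\,\mathrm{KL}(\pi_h\|\pi_h^\star)\ge0$. Consequently,
$$\pi_h\phi(G_h)-\phi(D_h)=\lambda\,\mathrm{KL}(\pi_h\|\pi_h^\star),\qquad \pi_h\psi(G_h)\ge\psi(D_h).\tag{5}$$

Next, let
$$G_h'=\min\{1,\mathcal T_hV_{h+1}\}-Q_h^\star=\min\{1-Q_h^\star,\ \mathbb E_hD_{h+1}\}.$$
This number lies between $0$ and $\mathbb E_hD_{h+1}$, hence in $I$. Assumption 2 and Jensen's inequality give
$$|G_h-G_h'|\le\varepsilon_h,\qquad f(G_h')\le\mathbb E_hf(D_{h+1})\quad\text{for }f\in\{\phi,\psi\}.\tag{6}$$

**Step 2. Telescoping the loss.** By (2), (3) and (5),
$$\mathrm{Gap}\le\mathbb E\sum_{h\le\tau}\big(\phi(G_h)-\phi(D_h)\big)+\gamma\min\{1,1/\lambda\}.$$
Convexity and (6) give $\phi(G_h)\le\mathbb E_h\phi(D_{h+1})+|\phi'(G_h)|\varepsilon_h$. The terms $\phi(D_h)$ now telescope. Since $\phi(D_1)\ge0$, and $\mathbb E\phi(D_{\tau+1})\le2\gamma\min\{1,1/\lambda\}$ by (4), we obtain
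$$\mathrm{Gap}\le\mathbb E\sum_{h\le\tau}|\phi'(G_h)|\,\varepsilon_h+3\gamma\min\{1,1/\lambda\}.\tag{7}$$

**Step 3. Total variance.** Let $\rho_h=\mathbb E_h\sum_{i\ge h}R_i\in[0,1]$, with $\rho_{H+1}=0$, and set
$$W_h=2+3\rho_h-Q_h^2\in[1,5].$$
Since $0\le V_{h+1}\le\pi_{h+1}Q_{h+1}$, we have $\mathbb E_hQ_{h+1}^2\ge\mathbb E_hV_{h+1}^2$. Also $(R_h+V_{h+1})^2\le V_{h+1}^2+3R_h$. Hence
$$\mathbb E_hW_{h+1}\le2+3\rho_h-\mathbb E_h(R_h+V_{h+1})^2=2+3\rho_h-v_h-(\mathcal T_hV_{h+1})^2.$$
Assumption 2 and $0\le Q_h\le1$ imply $Q_h^2-(\mathcal T_hV_{h+1})^2\le2\varepsilon_h$. Thus
$$\mathbb E_hW_{h+1}\le W_h-v_h+2\varepsilon_h.\tag{8}$$

Let $Z=\mathbb E\sum_{h\le\tau}\varepsilon_h$. Summing (8) gives $\mathbb E\sum_{h\le\tau}v_h\le4+2Z$. By Cauchy–Schwarz,
$$Z\le\sqrt{(4+2Z)U_0}+U_0\le2\sqrt{U_0}+Z/2+2U_0.$$
So $Z\le4\sqrt{U_0}+4U_0$. Then (4) and (7) give $\mathrm{Gap}\le2Z+3\gamma\le8\sqrt U+8U$.

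**Step 4. Weighted total variance.** Put $X_h=\psi(G_h)\in[0,2]$ and $t_h=X_h/W_h\in[0,2]$. By (5), (6) and the Lipschitz property,
$$\mathbb E_hX_{h+1}\ge\mathbb E_h\psi(D_{h+1})\ge\psi(G_h')\ge X_h-3\varepsilon_h.$$
For $w>0$ and all $x,t$, we have $x^2/w\ge2tx-t^2w$. Apply this to $(X_{h+1},W_{h+1})$ with $t=t_h$, and use (8):
$$\mathbb E_h\frac{X_{h+1}^2}{W_{h+1}}\ \ge\ 2t_h(X_h-3\varepsilon_h)-t_h^2(W_h-v_h+2\varepsilon_h)\ \ge\ \frac{X_h^2}{W_h}+t_h^2v_h-10\,t_h\varepsilon_h.$$
The ratio $X_h^2/W_h$ lies in $[0,4]$ and vanishes at $h=H+1$. Writing $Y=\mathbb E\sum_{h\le\tau}t_h\varepsilon_h$ and summing, we get
$$\mathbb E\sum_{h\le\tau}t_h^2v_h\le10Y+4\gamma.$$
On the other hand, $t_h\varepsilon_h=t_h\sqrt{v_hu_h}+t_hu_h\le t_h^2v_h/20+7u_h$. Therefore $Y\le Y/2+\gamma/5+7U_0$, that is, $Y\le14U_0+2\gamma/5$.

Finally, $|\phi'(G_h)|\le X_h/\lambda\le5t_h/\lambda$. So (7) gives $\mathrm{Gap}\le(5Y+3\gamma)/\lambda\le70U/\lambda$. ∎

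## Appendix B. Proof of Theorem 2

### B.1 Technical lemmas

**Lemma 1.** *Let $Y=(Y_1,\dots,Y_n)$ be i.i.d. in $[0,2]$, with mean $\mu$ and variance $v$. There is a function $M\ge0$ of the sample and its law such that $\mathbb P(M>x)\le4e^{-x}$ for all $x\ge0$ and, with $w=M/n$:*

*(a) $|\bar Y-\mu|\le\sqrt{2vw}+w$;*

*(b) $F_\alpha(Y)\ge\mu$ whenever $\alpha\ge8\sqrt w$;*

*(c) $|F_\alpha(Y)-\mu|\le\sqrt{vu}+u$ for every $\alpha\ge0$, where $u=3(w+\alpha^2)$.*

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). For $n$ i.i.d. variables with variance at most $\sigma^2$ that lie within $b$ of their mean, the average deviates from the mean by more than $\sqrt{2\sigma^2x/n}+bx/(3n)$ with probability at most $2e^{-x}$.

Put $\Delta=|\bar Y-\mu|\le2$ and $m_2=\frac1n\sum_i(Y_i-\mu)^2=\hat\sigma^2+\Delta^2$. Let $M$ be the smallest nonnegative number for which both (a) and
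$$|m_2-v|\le\sqrt{8vw}+2w$$
hold. The variables $(Y_i-\mu)^2$ lie in $[0,4]$ and have variance at most $4v$, so the tail bound follows.

For (b), the display and $\sqrt{8vw}\le v/2+4w$ give $v\le2\hat\sigma^2+4\Delta+12w$. Substituting in (a),
$$\Delta\le2\hat\sigma\sqrt w+\sqrt{8\Delta w}+6w\le2\hat\sigma\sqrt w+\Delta/2+10w.$$
Hence $\Delta\le4\hat\sigma\sqrt w+20w\le\alpha\hat\sigma/2+\alpha^2$, which is at most the bonus.

For (c), we have $\hat\sigma\le\sqrt{m_2}\le\sqrt v+\sqrt{2w}$. Thus
$$|F_\alpha(Y)-\mu|\le\sqrt v\,(\sqrt{2w}+\alpha)+w+\alpha\sqrt{2w}+2\alpha^2\le\sqrt{vu}+u.\qquad∎$$

**Lemma 2.** *If $y,y'\in[0,2]^n$ and $y_i\ge y_i'-b$ for all $i$, then $F_\alpha(y)\ge F_\alpha(y')-b$.*

*Proof.* We have $F_\alpha(y'-b\mathbf 1)=F_\alpha(y')-b$. Move along the segment from $y'-b\mathbf 1$ to $y$. The coordinates do not decrease, and at every point they differ from one another by at most $2$.

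The part of the segment where $\hat\sigma\le2\alpha$ is an interval. On it, $F_\alpha$ is the mean plus a constant. At any other point $x$, the partial derivatives of $F_\alpha$ are $\frac1n\big(1+\alpha(x_i-\bar x)/\hat\sigma(x)\big)\ge0$. So $F_\alpha$ does not decrease along the segment. ∎

**Lemma 3.** *If $\xi_1,\dots,\xi_K\in[0,b]$ is an adapted sequence, then with probability at least $1-\delta$,*
$$\sum_k\mathbb E[\xi_k\mid\text{past}]\le2\sum_k\xi_k+2b\log(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(b^{-1}\sum_k(\mathbb E[\xi_k\mid\text{past}]/2-\xi_k)\big)$ is a supermartingale. Apply Markov's inequality. ∎

### B.2 Approximate optimism

Draw in advance an independent i.i.d. sequence of observations for each triple, and reveal its entries as the triple is visited. This does not change the law of the interaction. For $z=(h,s,a)$, $j\le J$ and a function $V$ with values in $[0,1]$, let $M_{z,j}(V)$ be the statistic of Lemma 1 for the values $R_i+V(s_i')$ of batch $j$ at $z$.

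With probability at least $1-\delta/3$, we have $M_{z,j}(V_{h+1}^\star)\le L$ for all $z$ and $j$. Work on this event. For a batch of size $n$, put $y_i^\star=R_i+V^\star_{h+1}(s_i')$.

- If $n\le n_\star$, Lemma 1(b) gives $F_{\alpha_n}(y^\star)\ge Q_h^\star(s,a)$.
- If $n>n_\star$, Lemma 1(a) and $v\le1$ give $F_{\alpha_n}(y^\star)\ge Q_h^\star(s,a)-2\sqrt{L/n}\ge Q_h^\star(s,a)-\lambda/H$.

By Lemma 2 and $Q_h^\star\le1$, the inequality $V_{h+1}\ge V_{h+1}^\star-b$ with $b\ge0$ implies $Q_h\ge Q_h^\star-b-\lambda/H$. The same then holds for $V_h$. Backward induction shows that Assumption 1 holds in every episode.

### B.3 Decoupling

The functions $V_{h+1}$ computed by the algorithm depend on the data at step $h$, because those data affect which later batches are completed. Following Zhang et al. (2024), we fix the order in which batches are completed and take a union bound over all orders.

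A *schedule* $\omega$ is a word of length $NJ$ in which each triple occurs $J$ times. There are at most $N^{NJ}$ schedules. The prefix of length $i$ assigns to each triple a *level*, namely its number of occurrences in the prefix. Let $V^{\omega,i}$ be the values computed in step 1 of Algorithm 1 when each triple uses the batch given by its level, with level $0$ meaning no batch.

For $z=(h,s,a)$ and $1\le j\le J$, let $I_{z,j}$ be the set of $i$ at which $z$ has level $j$, and put
$$M^\omega_{z,j}=\max_{i\in I_{z,j}}M_{z,j}\big(V_{h+1}^{\omega,i}\big).$$

**Lemma 4.** *With probability at least $1-\delta/3$, every schedule $\omega$ satisfies*
$$\sum_{z,j}M_{z,j}^\omega\le4NJ\log(2N)+2\log(3/\delta).$$

*Proof.* Integrating the tail bound of Lemma 1 gives $\mathbb Ee^{M/2}\le4$.

Fix $\omega$ and $h$, and condition on all batches at steps after $h$. This fixes the functions $V_{h+1}^{\omega,i}$, as well as the variables $M^\omega_{z,j}$ of later steps. The variables $M_{z,j}^\omega$ at step $h$ then depend on distinct batches, so they are conditionally independent. The conditional mean of $e^{M_{z,j}^\omega/2}$ is at most $4|I_{z,j}|$.

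Integrate out the steps $h=1,\dots,H$ in this order to get
$$\mathbb E\exp\Big(\tfrac12\sum_{z,j}M_{z,j}^\omega\Big)\le\prod_{z,j}4|I_{z,j}|\le(4N)^{NJ}.$$
The last step is the AM–GM inequality, since $\sum_{j=1}^J|I_{z,j}|\le NJ$ for each $z$. Markov's inequality and a union bound over schedules finish the proof. ∎

### B.4 Summing over episodes

Let $V^k$ be the values computed in episode $k$. If $z=(h,s,a)$ has $j\ge1$ completed batches at the start of that episode, set
$$u^k(z)=\min\big\{1,\ 3M_{z,j}(V^k_{h+1})/n_j+3\alpha_{n_j}^2\big\}.$$
If it has none, set $u^k(z)=1$. These functions are determined by the earlier episodes. Assumption 2 holds with $u^k$: it is trivial where $u^k=1$, and it follows from Lemma 1(c) elsewhere.

List the batch completions of the actual run in chronological order, and extend this list to a schedule $\omega$. Each $V^k$ equals $V^{\omega,i}$ for the prefix completed before episode $k$. A triple is visited at most once at level $0$ and at most $2n_j$ times at level $j$. Writing $z_h^k$ for the visited triples, we obtain
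$$\sum_{k,h}u^k(z_h^k)\le N+6\sum_{z,j}M_{z,j}^\omega+2N\sum_{j\le J:\ n_j\le n_\star}\min\{n_j,192L\}.$$

In the last sum, the terms with $n_j\le4L$ add up to at most $8L$. There are at most $\min\{J,\,1+2\log_2(1+H/\lambda)\}$ other terms. On the event of Lemma 4, the right side is therefore at most $CN\Lambda_\delta$.

Let $U_k$ be the conditional mean of $\sum_hu^k(z_h^k)$ given the earlier episodes. Apply Lemma 3 with $b=H\le N$ and failure probability $\delta/3$. This gives $\sum_kU_k\le CN\Lambda_\delta$. Finally, Theorem 1 with $\tau=H$ and Cauchy–Schwarz yield
$$\mathrm{Reg}(K)\le\min\Big\{\frac{70}\lambda\sum_kU_k,\ \ 8\sqrt{K\textstyle\sum_kU_k}+8\sum_kU_k\Big\}.$$
The three events used hold together with probability at least $1-\delta$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### C.1 The instances

We use a waiting state and two absorbing states, as in Domingues et al. (2021). The initial state is the waiting state. The absorbing states are called good and bad, and the other $S-3$ states are decision states. Let $H_0=\lfloor H/2\rfloor$, and let $\pi^0$ be uniform.

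At step $h<H_0$, whatever the action, the waiting state moves to a uniformly chosen decision state with probability $1/(H_0-h)$, and otherwise stays put. Each episode thus meets exactly one *context* $x=(h,s)$, with $2\le h\le H_0$ and $s$ a decision state. The context is uniform over $m=(H_0-1)(S-3)$ possibilities, and $N/20\le mA\le N$.

In context $x$, action $a$ leads to the good state with probability $\theta_{x,a}$ and to the bad state otherwise. All unspecified transitions lead to the bad state. The only rewards are $1/H$ in the good state at steps $h>H_0$. They add up to $b=(H-H_0)/H\in[1/2,1]$. Hence $\pi^\star(a|x)\propto e^{b\theta_{x,a}/\lambda}$.

We will bound the Bayes regret, so we may assume that the learner chooses its policies deterministically from the data. Let $\pi^k(\cdot|x)$ be the law of its action in episode $k$ given context $x$. This is a function of the first $k-1$ episodes. By (2), convexity of KL and the inequality $\mathrm{KL}(P\|P')\ge\sum_a(\sqrt{P_a}-\sqrt{P'_a})^2$,
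$$V_1^\star(s_1)-V_1^{\pi^k}(s_1)\ge\frac\lambda m\sum_{x,a}\Big(\sqrt{\pi^k(a|x)}-\sqrt{\pi^\star(a|x)}\Big)^2.\tag{9}$$

### C.2 The logarithmic bound

We use the van Trees inequality (Gill and Levit, 1995). Let a scalar parameter have a continuously differentiable prior density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Let the observation take finitely many values, with smooth positive probabilities and Fisher information $\mathcal I(\theta)$. Then, for every smooth $g$ and every estimator $\hat g$,
$$\mathbb E(\hat g-g(\theta))^2\ge\frac{(\mathbb Eg'(\theta))^2}{\mathbb E\,\mathcal I(\theta)+\mathcal I_0}.$$

Put $r=\min\{1,\lambda\}/4$. Draw the numbers $\theta_{x,a}-1/2$ independently with density $\frac{15}{16r}(1-y^2/r^2)^2$ on $[-r,r]$. This prior has $\mathcal I_0=10/r^2$.

The logits of $\pi^\star(\cdot|x)$ differ by at most $1/2$. So $\pi^\star(a|x)\ge1/(2A)$ and $1-\pi^\star(a|x)\ge1/4$, and
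$$\frac{\partial\sqrt{\pi^\star(a|x)}}{\partial\theta_{x,a}}=\frac b{2\lambda}\sqrt{\pi^\star(a|x)}\,\big(1-\pi^\star(a|x)\big)\ge\frac1{16\lambda\sqrt{2A}}.$$

Let $n_{x,a}$ count the visits to $(x,a)$ before episode $k$. The score for $\theta_{x,a}$ is a sum of martingale differences, one per visit. Its variance is $\mathbb E_\theta n_{x,a}/(\theta_{x,a}(1-\theta_{x,a}))\le6\,\mathbb E_\theta n_{x,a}$.

Apply the van Trees inequality to each term of (9), conditionally on the other coordinates of $\theta$. Then use Jensen's inequality, first over those coordinates and then over $(x,a)$, where $\sum_{x,a}n_{x,a}=k-1$. This gives
$$\mathbb E\big[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big]\ge\frac1{512\lambda}\cdot\frac1{6(k-1)/(mA)+10/r^2}.$$
Comparing the sum over $k$ with an integral,
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{mA}{3072\,\lambda}\log\Big(1+\frac{3Kr^2}{5mA}\Big).$$
The first bound of Theorem 3 follows, since $\log(1+ty)\ge t\log(1+y)$ for $t\in[0,1]$ and $y\ge0$.

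### C.3 The square-root bound

This is the argument of Auer et al. (2002), applied in each context. Put $\Delta=\frac18\min\{1,\sqrt{mA/K}\}$. Draw independent uniform actions $a_x$, and set $\theta_{x,a}=\frac12+\Delta\mathbf 1\{a=a_x\}$.

Fix $x$ and the special actions of the other contexts. Let $\mathbb P_a$ be the law of the interaction when $a_x=a$. Let $\mathbb P_0$ be its law when all actions at $x$ have parameter $1/2$. With $n_{x,a}$ now counted over all $K$ episodes,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\,\mathbb E_0n_{x,a},\qquad \sum_a\mathbb E_0n_{x,a}=K/m.$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_a\Big[\frac1K\sum_k\pi^k(a|x)\Big]\le\frac1A+\sqrt{\frac{2\Delta^2K}{mA}}\le\frac34.$$

The learner's average expected value is therefore at most $b(1/2+3\Delta/4)$. The policy that plays $a_x$ in context $x$ and follows $\pi^0$ elsewhere has value $b(1/2+\Delta)-\lambda\log A$. Hence $\mathbb E\,\mathrm{Reg}(K)\ge K\Delta/8-\lambda K\log A$. This completes the proof of Theorem 3. ∎

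### C.4 Proof of Corollary 1

**Upper bound.** If $N\Lambda>K$, play $\pi^0$ throughout and use (3).

Otherwise run Algorithm 1 with $\delta=1/(2HK)$, so that $\Lambda_\delta\le2\Lambda$. For any $Q$ with values in $[0,1]$, the difference $G_h=Q_h-Q_h^\star$ lies in $[-1,1]$. Hoeffding's lemma then gives
$$\lambda\,\mathrm{KL}(\pi_h\|\pi_h^\star)=\lambda\log\pi_he^{-(G_h-\pi_hG_h)/\lambda}\le\min\{2,1/(2\lambda)\}.$$
By (2), the failure event of Theorem 2 adds at most $\min\{1,1/\lambda\}$ to the expected regret. Since $N\Lambda\le\sqrt{NK\Lambda}\le K$, the claimed bound follows.

**Lower bound.** The first inequality of Theorem 3 implies
$$\mathfrak R\ge c\min\{N/\lambda,\ K\min\{1,\lambda\}^2/\lambda\}.$$
This suffices if $\lambda\ge1$ or if $N/\lambda\le\lambda K$. In the remaining case it gives $\lambda K\le C\mathfrak R$. The second inequality of Theorem 3 then yields $\min\{K,\sqrt{NK}\}\le C\mathfrak R\log A$.

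**Large $K$.** If $K\ge N^2(1+1/\lambda)^4$, then $K\min\{1,\lambda\}^2/N\ge\sqrt K$ and $\log(2NK)\le C\log K$. The last statement follows from Theorem 3 and the upper bound. ∎

## Appendix D. Proof of Theorem 4

**Step 1. Confidence sets.** We use the standard likelihood argument (Zhang, 2006). Let $\ell(q)$ be the running log-likelihood of a model $q$, and let $z_1,z_2,\dots$ be the visited triples. Both
$$e^{\ell(q)-\ell(p)}\qquad\text{and}\qquad\exp\Big(\tfrac12\big(\ell(q)-\ell(p)\big)+\sum_i\mathsf h^2\big(q(z_i),p(z_i)\big)\Big)$$
are nonnegative supermartingales that start at one. By Ville's inequality and a union bound, with probability at least $1-2\delta/3$ neither exceeds $e^\beta$, at any time and for any $q\in\mathcal P$.

Work on this event. Then $p\in\mathcal P_k$ for all $k$. Moreover, every $q\in\mathcal P_k$ has $\sum_i\mathsf h^2(q(z_i),p(z_i))\le3\beta/2$, where the sum runs over the episodes before $k$. The triangle inequality for $\mathsf h$ gives
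$$\sum_i\mathsf h^2\big(q(z_i),q'(z_i)\big)\le6\beta\qquad\text{for all }q,q'\in\mathcal P_k.\tag{10}$$

**Step 2. The assumptions of Theorem 1.** Since $p\in\mathcal P_k$, backward induction gives $Q_h\ge Q_h^\star$. So Assumption 1 holds.

Let $Y\in[0,2]$ have mean $\mu$ and variance $v$ under a density $f$, and let $g$ be another density. Write $g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2$. By Cauchy–Schwarz,
$$\Big|\int(Y-\mu)(g-f)\Big|\le\sqrt{8v\,\mathsf h^2(f,g)}+4\,\mathsf h^2(f,g).$$
So Assumption 2 holds in episode $k$ with $u=8w_k$.

Let $\xi_k=\sum_{h\le\tau}w_k(h,s_h,a_h)$ be the width accumulated in episode $k$. Then $\xi_k\le2$, and $\xi_k\ge1$ whenever $\tau<H$. The quantity $U$ of Theorem 1 for episode $k$ thus satisfies
$$U_k\le9\,\mathbb E[\xi_k\mid\text{past}]\le18.$$

**Step 3. Summing the widths.** List the steps $h\le\tau$ of all episodes in chronological order, and index them by $t$. Let $z_t$ be the triple visited at step $t$, and let $q_t,q_t'$ attain its width. Put $f_t(z)=\mathsf h^2(q_t(z),q_t'(z))$. By (10) and the definition of $\tau$,
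$$\sum_{i<t}f_t(z_i)\le\beta':=6\beta+1.$$

Fix $\varepsilon\in[1/(KH),1]$ and create $\lceil\beta'/\varepsilon\rceil$ empty lists. Go through the indices $t$ with $f_t(z_t)>\varepsilon$ in order. Append each to a list whose current members $i$ satisfy $\sum_if_t(z_i)\le\varepsilon$. Such a list exists by the pigeonhole principle.

Every list is an independent sequence in the sense of Definition 1. So at most $2d\beta'/\varepsilon$ indices have $f_t(z_t)>\varepsilon$. There are at most $KH$ indices in total, and integrating over $\varepsilon$ gives
$$\sum_k\xi_k=\sum_tf_t(z_t)\le1+2d\beta'\log(KH).$$

Lemma 3, with $b=2$ and failure probability $\delta/3$, now yields $\sum_kU_k\le C\Gamma$. The first bound of Theorem 1 gives $\mathrm{Reg}(K)\le C\Gamma/\lambda$. Since $U_k\le18$, the second gives $\mathrm{Reg}(K)\le C\sum_k\sqrt{U_k}\le C\sqrt{\Gamma K}$. ∎
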